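\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tH}{\widetilde H}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Penalty-uniform rates for fractional control with state constraints]{Moreau--Yosida Regularization for State Constrained Fractional Elliptic Control: Finite Element Rates Uniform in the Penalty Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antil, Brown and Verma studied the Moreau--Yosida regularization, with parameter $\ga$, of control problems for $(-\Delta)^s$ with a pointwise state constraint, discretized by piecewise linear states and piecewise constant controls. Their estimate with $\ga$-independent constants needs $s>N/4$, contains the term $\ga^{-1/2}h^{-N/2}$, and gives no rate. We prove rates for this scheme on quasi-uniform meshes of Lipschitz domains, with no relation between $h$ and $\ga$. Suppose that there are no control constraints, the penalty is unshifted, the data are sufficiently regular, and the state bound is positive on the boundary. Then the $L^2$ error of the control is $O(h^{\min\{1,s+1/2\}-\eps}+\ga^{-\min\{1,1/(4s)\}})$ for all $0<s<1$ and $N\ge1$. The exponent of $h$ is optimal up to $\eps$, and that of $\ga$ is optimal for $s\le1/4$. For control sets that are bounded in $L^\infty$ and invariant under projection onto the discrete controls, with a Lipschitz state bound and a Slater point, we obtain the order $\min\{s,1/2\}-\eps$ in $h$, also uniformly in $\ga$.
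\end{abstract}

\maketitle

\section{Introduction}

Let $\Om\subset\RR^N$, $N\ge1$, be a bounded Lipschitz domain, and let $0<s<1$ and $\alpha>0$. Given a target $u_d$, a bound $u_b$ and a closed convex set $Z_{ad}\subset L^2(\Om)$, we consider the problem
\begin{subequations}\label{eq:P}
\begin{equation}
\min\ J(u,z):=\frac12\|u-u_d\|_{L^2(\Om)}^2+\frac\alpha2\|z\|_{L^2(\Om)}^2,
\end{equation}
where the state and the control are related by
\begin{equation}
(-\Delta)^su=z\ \text{ in }\Om,\qquad u=0\ \text{ in }\RR^N\setminus\Om,
\end{equation}
and are constrained by
\begin{equation}
u\le u_b\ \text{ a.e. in }\Om,\qquad z\in Z_{ad}.
\end{equation}
\end{subequations}
The Moreau--Yosida method drops the state constraint and adds $\frac1{2\ga}\|(\hat\mu+\ga(u-u_b))_+\|^2_{L^2(\Om)}$ to the cost, where $\hat\mu\in L^2(\Om)$ is an optional shift. We write $\bar z$, $\bar z^\ga$ and $\bar z_h^\ga$ for the optimal controls of \eqref{eq:P}, of its regularization with $\hat\mu=0$, and of the finite element discretization of the latter.

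The optimality theory for \eqref{eq:P} is due to Antil, Verma and Warma \cite{AVW}. The scheme was introduced for this problem by Antil, Brown and Verma \cite{ABV}, whose paper is the closest to ours. On smooth domains they obtain a rate in $h$ with a constant that grows with $\ga$ \cite[Corollary~5.5]{ABV}. For $s>N/4$ they also bound $\|\bar z-\bar z_h^\ga\|_{L^2(\Om)}$ with a constant independent of $\ga$ \cite[Theorem~5.7]{ABV}. That bound contains $\ga^{-1/2}h^{-N/2}$ and several terms whose decay is not quantified. We know of no later work that gives rates uniform in $\ga$ for this problem.

More is known about neighboring problems. Without state constraints, the order $\min\{1,s+\frac12-\eps\}$ for piecewise constant controls was derived under regularity assumptions in \cite{DGO}; see \cite{Ot} for polytopes and \cite{OS} for point sources. For $s=1$, the standard analysis of state constraints gives the square root of a maximum norm error \cite{DH,Me,HH}, and Casas, Mateos and Vexler \cite{CMV} reached almost first order by proving that the optimal control is bounded. Li and Wu \cite{LW} recently proved maximum norm stability of the fractional Ritz projection, up to logarithms, for $s\le\frac12$ under an exterior ball condition. States behave like $\dist(\cdot,\partial\Om)^s$, however, so the square root of a global maximum norm error cannot give more than $h^{s/2}$ in general.

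Our main result, Theorem~\ref{thm:main}, concerns $Z_{ad}=L^2(\Om)$ and regular data (Assumption~\ref{as:pure}). It states that, on quasi-uniform meshes and for all $s$ and $N$,
\begin{equation}\label{eq:intro}
\|\bar z^\ga-\bar z_h^\ga\|_{L^2(\Om)}\le C_\eps h^{\min\{1,s+\frac12\}-\eps},\qquad
\|\bar z-\bar z^\ga\|_{L^2(\Om)}\le C\ga^{-\min\{1,\frac1{4s}\}},
\end{equation}
with constants independent of $h$ and $\ga\ge1$. The order in $h$ is thus the same as without the state constraint. For control sets compatible with the discretization, and under Assumption~\ref{as:gen}, Theorem~\ref{thm:gen} gives
\begin{equation}\label{eq:intro2}
\|\bar z-\bar z_h^\ga\|_{L^2(\Om)}\le C\big(h^{\kappa/2}+\ga^{-\kappa/(2N+2\kappa)}\big),\qquad 0<\kappa<\min\{1,2s-N/p\}.
\end{equation}
Here either $p=2$, which is the range $s>N/4$ of \cite[Theorem~5.7]{ABV}, or $Z_{ad}$ is bounded in $L^p(\Om)$. A nonzero shift adds at most $\|\hat\mu\|_{L^2(\Om)}/(2\sqrt{\alpha\ga})$ to the total error in both cases.

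The proof of \eqref{eq:intro} has two parts. First we bound $\bar z^\ga$ in $L^\infty\cap H^1_{\rm loc}$ uniformly in $\ga$. The corresponding facts for unpenalized problems go back to \cite{CMV} and to Frehse \cite{Fr}; see \cite{DHP} for a higher order fractional obstacle problem. Then we construct a piecewise constant control close to $\bar z^\ga$ whose discrete state has no larger penalty than the optimal state. The error that the boundary singularity produces in the interior is cancelled by a small change of the control. The remaining error is dominated by a smooth function, which is subtracted from the state, and this step is repeated finitely many times. We use the localization ideas of Nitsche, Schatz and Wahlbin \cite{NS,SW}, whose fractional versions are developed in \cite{BLeN,FKM,LW}, and a comparison argument of Falk's type \cite{Fa}.

Section~\ref{s:pre} fixes notation and assumptions. Section~\ref{s:reg} contains the uniform regularity estimates and Section~\ref{s:conv} the rates in $\ga$. The discretization is analyzed in Section~\ref{s:fem}, and Section~\ref{s:ex} gives lower bounds.

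\section{Notation and Preliminaries}\label{s:pre}

We use the exponents
\[
\sigma=\min\{2s,1\},\qquad t=2s-\sigma,\qquad r=\tfrac{1+\sigma}2=\min\{1,s+\tfrac12\},\qquad \kappa_p=\min\{1,2s-\tfrac Np\}.
\]
Constants hidden in $\lesssim$ may depend on the data, on fixed exponents, cutoffs and compact sets, and on the mesh constants. They never depend on $h$ or $\ga$. A bound $F\lesssim h^{a-}G$ means that $F\le C_\eps h^{a-\eps}G$ for every $\eps>0$. All statements are for $\ga\ge1$ and $h\le h_0$, where $h_0$ has the same dependencies as the constants.

\subsection{Function spaces and the fractional Laplacian}
For $a\in\RR$ let $\|\cdot\|_a$ be the norm of $H^a=H^a(\RR^N)$, and let $H^a(\Om)$ be the space of restrictions. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$. Controls and states are extended by zero. For $a\ge0$, $\tH^a$ consists of the $v\in H^a$ that vanish a.e.\ outside $\Om$, and $V=\tH^s$. Let $A=(-\Delta)^s$ be the Fourier multiplier with symbol $|\xi|^{2s}$, and put
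\[
\cE(v,\phi)=\langle Av,\phi\rangle=\frac{C_{N,s}}2\iint\frac{(v(x)-v(y))(\phi(x)-\phi(y))}{|x-y|^{N+2s}}\,dx\,dy,\qquad |v|_s=\cE(v,v)^{1/2}.
\]
Fix an even mollifier $0\le\rho\in C_c^\infty(B_1)$ of unit mass, and let $\rho_d=d^{-N}\rho(\cdot/d)$. For $0<d\le1$,
\begin{equation}\label{eq:moll}
\|\rho_d*v\|_{a+c}\lesssim d^{-c}\|v\|_a\quad(c\ge0),\qquad \|v-\rho_d*v\|_{a-c}\lesssim d^c\|v\|_a\quad(0\le c\le2).
\end{equation}

We measure local size by the weighted averages
\[
M_df(x)=\Big(d^{-N}\int_{\RR^N}|f(x+y)|^2\,(1+|y|/d)^{-N-2s}\,dy\Big)^{1/2}.
\]
For $0<d\le D\le1$ and $2\le p\le\infty$ they satisfy
\begin{gather}
M_df\le(D/d)^{N/2}M_Df,\qquad M_df\lesssim d^{-N/p}\|f\|_{L^p},\label{eq:M1}\\
\|M_df\|_t\lesssim\min\{\|f\|_t,\ d^{-t}\|f\|\}.\label{eq:M2}
\end{gather}
For \eqref{eq:M2}, note that $0\le t<1$, $\|M_df\|=c\|f\|$, $|M_df(\cdot+y)-M_df|\le M_d(f(\cdot+y)-f)$ and $|\nabla M_df|\lesssim d^{-1}M_df$.

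\begin{lemma}\label{lem:comm}
Let $\chi\in C_c^\infty(\RR^N)$, $a,b\in\RR$ and $c>0$, and write $[A,\chi]v=A(\chi v)-\chi Av$. Then
\begin{align}
\|[A,\chi]v\|_a&\lesssim\|v\|_{a+2s-1},\label{eq:comm}\\
\|\chi Av\|_a&\lesssim\|v\|_b\qquad\text{if }\dist(\supp v,\supp\chi)\ge c.\label{eq:far}
\end{align}
\end{lemma}

\begin{proof}
In Fourier variables the commutator has the kernel $\hat\chi(\xi-\xi')(|\xi|^{2s}-|\xi'|^{2s})$, up to a constant, and
\[
\big||\xi|^{2s}-|\xi'|^{2s}\big|\lesssim(1+|\xi-\xi'|)^3(1+|\xi'|)^{2s-1}.
\]
The inequalities of Peetre and Young give \eqref{eq:comm}. In \eqref{eq:far} we have $\chi Av=\chi\,(k*v)$, where $k$ is the kernel of $A$ cut off smoothly near the origin. This $k$ and all its derivatives are integrable.
\end{proof}

\subsection{The state equation}
For $g\in H^{-s}(\Om)$ let $Sg\in V$ solve $\cE(Sg,\phi)=\langle g,\phi\rangle$ for all $\phi\in V$. We need the following known facts.

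\begin{proposition}\label{prop:known}
{\rm(a)} If $0\le\theta<\frac12$, then $\|Sg\|_{s+\theta}\lesssim\|g\|_{H^{\theta-s}(\Om)}$.

{\rm(b)} Let $2\le p\le\infty$ and $p>N/(2s)$. There is $\beta\in(0,s)$ such that $\|Sg\|_{C^\beta(\RR^N)}\lesssim\|g\|_{L^p}$. Moreover, $\|Sg\|_{C^\kappa(K)}\lesssim\|g\|_{L^p}$ for compact $K\subset\Om$ and $0<\kappa<\kappa_p$.

{\rm(c)} Let $v\in H^s$ vanish a.e.\ in $B_D(x)\setminus\Om$, and let $\cE(v,\phi)=0$ for all $\phi\in H^s$ that vanish a.e.\ outside $\Om\cap B_D(x)$. Then $\|v\|_{L^\infty(B_{D/2}(x))}\le C(N,s)M_Dv(x)$.
\end{proposition}

Part (a) follows by interpolation between the energy estimate and the boundedness of $S:B^{1/2-s}_{2,1}(\Om)\to B^{s+1/2}_{2,\infty}(\RR^N)$; see \cite{BLiN} and \cite[(1.11)]{BN}. The global bound in (b) is in \cite[Section~2.6]{FR} for $p=\infty$. For finite $p$, interpolate the functionals $g\mapsto Sg(x)-Sg(y)$ between $L^\infty$ and $L^q$, where $\max\{1,N/(2s)\}<q<p$, using that $S:L^q\to L^\infty$ is bounded \cite{AVW}. The interior bound is classical, since $Sg$ is the potential of $g$ plus a function that is $s$-harmonic in $\Om$. Part (c) is the local boundedness estimate of \cite[Theorem~1.1]{DKP} and its boundary version \cite{KKP}. The tail term in those papers is at most $CM_Dv(x)$ by the Cauchy--Schwarz inequality.

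For $\chi\in C_c^\infty(\Om)$ we have $A(\chi Sg)=\chi g+[A,\chi]Sg$ in $\RR^N$. Hence \eqref{eq:comm} gives
\begin{equation}\label{eq:int}
\|\chi Sg\|_{2s}\lesssim\|g\|.
\end{equation}

\subsection{The optimal control problem}
Let $\cJ(z)=J(Sz,z)$. We work under one of two assumptions.

\begin{assumption}[general control set]\label{as:gen}
We have $u_d\in L^2(\Om)$, and $u_b$ is Lipschitz on $\overline\Om$. There is $p\in[2,\infty]$ with $p>N/(2s)$ such that either $p=2$ or $Z_{ad}$ is bounded in $L^p(\Om)$. There are $\hat z\in Z_{ad}$ and $\tau>0$ with
\begin{equation}\label{eq:slater}
S\hat z\le u_b-2\tau\quad\text{in }\overline\Om.
\end{equation}
\end{assumption}

\begin{assumption}[no control constraints]\label{as:pure}
We have $Z_{ad}=L^2(\Om)$, $u_b\in C^3(\RR^N)$ with $u_b>0$ on $\partial\Om$, and $u_d\in L^\infty(\Om)$. If $s<\frac12$, then also $u_d\in H^{1/2-s}(\Om)\cap H^{1-2s}_{\rm loc}(\Om)$.
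\end{assumption}

The Slater condition \eqref{eq:slater} forces $u_b\ge2\tau$ on $\partial\Om$. Conversely, it follows from Assumption~\ref{as:pure}: take $\hat z=-kA\chi|_\Om$, where $k$ is large and $0\le\chi\in C_c^\infty(\Om)$ equals one on $\{u_b\le0\}\cap\overline\Om$. In both cases \eqref{eq:P} has a unique solution $(\bar u,\bar z)$, by strong convexity. Under Assumption~\ref{as:pure} we put $p=\infty$. We also multiply $u_b$ by a cutoff equal to one on $\overline\Om$, so that $u_b\in C_c^3(\RR^N)$ and $u_b\ge0$ outside $\Om$.

\section{The Regularized Optimal Control Problem}\label{s:reg}

We take $\hat\mu=0$; the shift is treated in Lemma~\ref{lem:shift}. Let $P(v)=\frac\ga2\|(v-u_b)_+\|_{L^2(\Om)}^2$, and let $\bar z^\ga$ minimize $\cJ^\ga(z)=\cJ(z)+P(Sz)$ over $Z_{ad}$. Throughout Sections~\ref{s:reg}--\ref{s:fem} we abbreviate
\[
z=\bar z^\ga,\qquad u=\bar u^\ga=Sz,\qquad w=u-u_b,\qquad\mu=\ga w_+ .
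\]
The optimality condition is
\begin{equation}\label{eq:VI}
\alpha(z,y-z)+(u-u_d+\mu,Sy-u)\ge0\qquad\forall y\in Z_{ad}.
\end{equation}
Without control constraints it becomes
\begin{equation}\label{eq:adj}
\alpha z=-S(u-u_d+\mu).
\end{equation}

\begin{lemma}\label{lem:bdd}
Under either assumption, $\|z\|_{L^p}+\|\mu\|_{L^1}\lesssim1$. Moreover, there is an open set $\omega\Subset\Om$, independent of $\ga$, such that $w\le-\tau$ in $\Om\setminus\omega$.
\end{lemma}

\begin{proof}
From $\cJ^\ga(z)\le\cJ(\hat z)$ we get $\|z\|+\|u\|\lesssim1$. Where $\mu>0$ we have $u-S\hat z\ge2\tau$, so \eqref{eq:VI} with $y=\hat z$ bounds $\|\mu\|_{L^1}$. Once $z$ is bounded in $L^p$, the existence of $\omega$ follows from Proposition~\ref{prop:known}(b), because $w\le-2\tau$ on $\partial\Om$. It remains to bound $\|z\|_{L^\infty}$ under Assumption~\ref{as:pure}.

By Proposition~\ref{prop:known}(b), the Sobolev embedding and interpolation, $S$ improves the reciprocal of the Lebesgue exponent by a fixed amount until $L^\infty$ is reached. Thus \eqref{eq:adj} shows that $z$, $u$ and $\mu$ are bounded for each fixed $\ga$. Put
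\[
\zeta=S\mu\ge0,\qquad f=-\alpha^{-1}S(u-u_d)-Au_b,\qquad Q=\frac\ga2w_+^2+\frac1{2\alpha}\zeta^2\in V.
\]
Then $Aw=f-\zeta/\alpha$ in $\Om$. For a convex $C^1$ function $\Phi$ and numbers $c,c'\ge0$,
\[
(\Phi(a)-\Phi(a'))(c-c')\le(a-a')(\Phi'(a)c-\Phi'(a')c').
\]
This is the weak form of the C\'ordoba--C\'ordoba inequality \cite{CC}. For $0\le\phi\in V\cap L^\infty$ it gives
\begin{align*}
\cE(Q,\phi)&\le\cE(w,\mu\phi)+\alpha^{-1}\cE(\zeta,\zeta\phi)
=(f-\zeta/\alpha,\mu\phi)+\alpha^{-1}(\mu,\zeta\phi)\\
&=(f\mu,\phi)\le\|f\|_{L^\infty}\cE(\zeta,\phi).
\end{align*}
Taking $\phi=(Q-\|f\|_{L^\infty}\zeta)_+$, we find $Q\le\|f\|_{L^\infty}\zeta$. Hence $\zeta\le2\alpha\|f\|_{L^\infty}$. For a finite $q>\max\{2,N/(2s)\}$ it follows that
\[
\|z\|_{L^\infty}\lesssim1+\|u\|_{L^\infty}\lesssim1+\|z\|_{L^q}\lesssim1+\|z\|_{L^\infty}^{1-2/q},
\]
and so $\|z\|_{L^\infty}\lesssim1$.
\end{proof}

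From now on we fix $\chi\in C_c^\infty(\Om)$ with $0\le\chi\le1$ and $\chi=1$ on an open set $\omega'\supset\overline\omega$.

\begin{proposition}\label{prop:reg}
Under Assumption~\ref{as:pure},
\begin{gather}
\|\chi z\|_1+\|\chi u\|_{1+2s}+\|A(\chi u)\|_{L^\infty}+\|\mu\|_{1-2s}+\ga^{-1/2}\|\mu\|_1\lesssim1,\label{eq:reg1}\\
\|u\|_b+\|(1-\chi)z\|_b\lesssim1\qquad\text{for every }b<s+\tfrac12.\label{eq:reg2}
\end{gather}
\end{proposition}

\begin{proof}
Let $W=\chi w$ and $Y=\chi z$. Lemma~\ref{lem:bdd} gives $\mu=\ga W_+$. In $\RR^N$ we have
\begin{equation}\label{eq:sys}
AW=Y+f_1,\qquad\alpha AY=-\mu+f_2,
\end{equation}
where $f_1=[A,\chi]u-A(\chi u_b)$ and $f_2=\alpha[A,\chi]z-\chi(u-u_d)$. If $\tilde\chi\in C_c^\infty(\Om)$ equals one near $\supp\chi$, then
\[
[A,\chi]u=[A,\chi](\tilde\chi u)-\chi A((1-\tilde\chi)u).
\]
Lemma~\ref{lem:comm} and \eqref{eq:int} therefore give $\|f_1\|_1\lesssim1$. By \eqref{eq:comm} and the assumption on $u_d$, also $\|f_2+W\|_{1-2s}\lesssim1$.

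Suppose $W\in H^a$ with $0\le a\le1$. Then $\mu\in H^a$, and \eqref{eq:sys} gives $Y\in H^{\min\{a+2s,1\}}$ and $W\in H^{\min\{a+4s,1+2s\}}$. After finitely many steps, $W\in H^{1+2s}$ and $Y,\mu\in H^1$. We may thus pair the gradient of the second equation in \eqref{eq:sys} with $\nabla W$. Using the first equation and $(\nabla\mu,\nabla W)=\ga^{-1}\|\nabla\mu\|^2$, we obtain
\begin{align*}
\ga^{-1}\|\nabla\mu\|^2+\alpha\|\nabla Y\|^2&=\langle\nabla f_2,\nabla W\rangle-\alpha(\nabla Y,\nabla f_1)\\
&\lesssim(1+\|W\|_1)\|W\|_{1+2s}+\|\nabla Y\|.
\end{align*}
Here $\|W\|_{1+2s}\lesssim1+\|\nabla Y\|$ and $\|W\|_1\lesssim\|W\|_{1+2s}^{1/(1+2s)}$. The right side is therefore subquadratic in $\|\nabla Y\|$, and both sides are bounded. Together with \eqref{eq:sys}, this proves the Sobolev bounds in \eqref{eq:reg1}. The $L^\infty$ bound follows from
\[
A(\chi u)(x)=(\chi z+uA\chi)(x)-C_{N,s}\int\frac{(\chi(x)-\chi(y))(u(x)-u(y))}{|x-y|^{N+2s}}\,dy,
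\]
since $u$ is bounded in $L^\infty$, and in $C^\kappa$ near $\supp\chi$ for some $\kappa>2s-1$.

Since $1-2s>-s$, \eqref{eq:adj} now gives $\|z\|_s\lesssim1$, and hence $\|[A,\chi]z\|_{1-s}\lesssim1$. Moreover,
\[
u=S(\chi z+(1-\chi)z),\qquad (1-\chi)z=-S\big(\alpha^{-1}(1-\chi)(u-u_d)+[A,\chi]z\big).
\]
Let $F_b$ be the left side of \eqref{eq:reg2}. It is bounded for $b\le s$. Proposition~\ref{prop:known}(a) gives $F_b\lesssim1+F_{b-2s}$ for $s\le b<s+\frac12$, and \eqref{eq:reg2} follows by induction.
\end{proof}

\section{Convergence of the Regularization}\label{s:conv}

The first result uses the interpolation argument of Hinterm\"uller, Schiela and Wollner \cite{HSW}.

\begin{theorem}\label{thm:ga1}
Under Assumption~\ref{as:gen}, $\|\bar z-\bar z^\ga\|\lesssim\ga^{-\kappa/(2N+2\kappa)}$ for $0<\kappa<\kappa_p$.
\end{theorem}

\begin{proof}
Let $k=\max w_+\lesssim1$. The function $w$ is bounded in $C^\kappa$ near $\overline\omega$. If $k>0$, then $w\ge k/2$ on a ball of radius $ck^{1/\kappa}$, so that $k^{1+N/\kappa}\lesssim\|w_+\|_{L^1}\lesssim\ga^{-1}$. With $\vartheta=k/(k+2\tau)$, the control $(1-\vartheta)z+\vartheta\hat z$ is feasible for \eqref{eq:P}. Hence
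\[
\frac\alpha2\|\bar z-z\|^2\le\cJ^\ga(\bar z)-\cJ^\ga(z)\le\cJ(\bar z)-\cJ(z)\le\vartheta\cJ(\hat z)\lesssim k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ga2}
Under Assumption~\ref{as:pure}, $\|\bar z-\bar z^\ga\|\lesssim\ga^{-\min\{1,1/(4s)\}}$.
\end{theorem}

\begin{proof}
Let primes denote the quantities for the parameter $2\ga$, and put $\nu=\mu-\mu'$. By \eqref{eq:adj},
\[
\alpha\|z-z'\|^2+\|u-u'\|^2+(\nu,w-w')=0.
\]
Pointwise we have $\nu(w-w')\ge\nu(w_+-w'_+)=\nu(\nu+\mu)/(2\ga)$. Therefore
\[
F^2:=\|z-z'\|^2+\ga^{-1}\|\nu\|^2\lesssim\ga^{-1}\|\nu\|_{-\sigma}\|\mu\|_\sigma .
\]
Since $\nu=-\chi(\alpha A(z-z')+u-u')$, we have $\|\nu\|_{-2s}\lesssim F$. Interpolation gives $\|\nu\|_{-\sigma}\lesssim\ga^{1/2-\sigma/(4s)}F$, and thus
\[
F\lesssim\ga^{-1/2-\sigma/(4s)}\|\mu\|_\sigma .
\]
If $s\le\frac14$, then $\sigma=2s\le1-2s$, and \eqref{eq:reg1} gives $F\lesssim\ga^{-1}$. If $s>\frac14$, then $1-2s\le\sigma\le1$. Interpolation in \eqref{eq:reg1} gives $\|\mu\|_\sigma\lesssim\ga^{(\sigma-1+2s)/(4s)}$, so $F\lesssim\ga^{-1/(4s)}$.

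Summing over the parameters $2^j\ga$, we see that $\bar z^{2^j\ga}$ converges to a limit within the asserted distance of $\bar z^\ga$. The limit is feasible because $\|w_+\|_{L^1}\lesssim\ga^{-1}$. Its cost is at most $\cJ(\bar z)$, so it equals $\bar z$.
\end{proof}

\section{Finite Element Discretization and Error Analysis}\label{s:fem}

Let $\mathcal T_h$ be a shape regular, quasi-uniform family of conforming simplicial meshes with largest diameter $h$. Let $\Om_h\subset\Om$ be the interior of the union of the elements. We assume that $\dist(x,\partial\Om)\le C_0h$ for $x\in\Om\setminus\Om_h$, so that curved domains are included.

Let $U_h\subset V$ consist of the continuous piecewise affine functions that vanish outside $\Om_h$. Let $Z_h$ consist of the piecewise constant functions that vanish outside $\Om_h$, and let $\Pi_h$ be the $L^2$ projection onto $Z_h$. We assume that
\begin{equation}\label{eq:inv}
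\Pi_hZ_{ad}\subset Z_{ad}.
\end{equation}
This holds for $Z_{ad}=L^2(\Om)$. It also holds for constant bounds $a\le z\le b$ if $\Om_h=\Om$ or $a\le0\le b$. Let $R_h$ be the $\cE$-orthogonal projection onto $U_h$, and put
\[
S_h=R_hS,\qquad E_h=S_h\Pi_h-S.
\]
The discrete control $z_h=\bar z_h^\ga$ solves
\begin{equation}\label{eq:Ph}
\min_{y_h\in Z_{ad}\cap Z_h}J(S_hy_h,y_h)+P(S_hy_h),
\end{equation}
with all integrals evaluated exactly, as in \cite{ABV}. With $u_h=\bar u_h^\ga=S_hz_h$ and $\mu_h=\ga(u_h-u_b)_+$, it satisfies
\begin{equation}\label{eq:VIh}
\alpha(z_h,y_h-z_h)+(u_h-u_d+\mu_h,S_hy_h-u_h)\ge0\qquad\forall y_h\in Z_{ad}\cap Z_h .
\end{equation}
We write $\bar z_h^{\ga,\hat\mu}$ for the solution of \eqref{eq:Ph} with the shifted penalty.

\begin{lemma}\label{lem:shift}
For $\hat\mu\in L^2(\Om)$ we have $\|\bar z_h^{\ga,\hat\mu}-\bar z_h^\ga\|\le\|\hat\mu\|/(2\sqrt{\alpha\ga})$.
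\end{lemma}

\begin{proof}
Let $u_h'=S_h\bar z_h^{\ga,\hat\mu}$ and $\nu=(\hat\mu+\ga(u_h'-u_b))_+-\mu_h$. Then $\nu^2\le\nu(\hat\mu+\ga(u_h'-u_h))$ pointwise. Adding the two optimality conditions gives
\[
\alpha\|\bar z_h^{\ga,\hat\mu}-z_h\|^2\le-(\nu,u_h'-u_h)\le\ga^{-1}\big((\nu,\hat\mu)-\|\nu\|^2\big)\le\frac{\|\hat\mu\|^2}{4\ga}.\qedhere
\]
\end{proof}

\subsection{Estimates for the state equation}
Let $I_hv\in U_h$ take the value $v(x_i)$ at each interior node $x_i$. Let $J_hv\in U_h$ take there the mean of $v$ over $B_h(x_i)$. The operator $J_h$ enlarges supports by at most $2h$. We use inverse estimates and the standard bounds
\begin{equation}\label{eq:app}
\begin{aligned}
\|v-J_hv\|_a&\lesssim h^{b-a}\|v\|_b&&(v\in\tH^b,\ 0\le a\le1,\ a\le b\le2),\\
\|v-\Pi_hv\|_{L^2(\Om_h)}&\lesssim h^b\|v\|_b&&(v\in H^b,\ 0\le b\le1).
\end{aligned}
\end{equation}
In the second line $\Om_h$ can be replaced by $\Om$ when $v\in\tH^b$. For integer exponents these bounds follow from the Bramble--Hilbert lemma and, near $\partial\Om$, from Poincar\'e's inequality on balls of radius $Ch$, a fixed fraction of which lies outside $\Om$. The other cases follow by interpolation.

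\begin{lemma}\label{lem:glob}
Let $0\le\theta,\theta'<\frac12$, $v\in\tH^{s+\theta'}$ and $y\in L^2(\Om)$. Then
\begin{align}
\|v-R_hv\|_{s-\theta}&\lesssim h^{\theta+\theta'}\|v\|_{s+\theta'},\label{eq:g1}\\
\|S_h(\Pi_hy-y)\|_{s-\theta}&\lesssim h^{s+\theta}\|y-\Pi_hy\|_{L^2(\Om_h)}\qquad\text{if }s+\theta\le1.\label{eq:g2}
\end{align}
In particular,
\begin{equation}\label{eq:g3}
\|S_h(\Pi_hy-y)\|\lesssim h^{\sigma-}\|y-\Pi_hy\|_{L^2(\Om_h)},\qquad\|Sy-S_hy\|+\|E_hy\|\lesssim h^{\sigma-}\|y\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\|g\|_{\theta-s}\le1$. Proposition~\ref{prop:known}(a) and \eqref{eq:app} give $\|Sg-S_hg\|_s\lesssim h^\theta$. Then \eqref{eq:g1} follows from $\langle g,v-R_hv\rangle=\cE(Sg-S_hg,v-J_hv)$. For \eqref{eq:g2}, use $\langle g,S_h(\Pi_hy-y)\rangle=(\Pi_hy-y,S_hg-\Pi_hS_hg)$ and
\[
\|S_hg-\Pi_hS_hg\|\lesssim\|Sg-\Pi_hSg\|+h^s\|Sg-S_hg\|_s\lesssim h^{s+\theta}.
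\]
For \eqref{eq:g3}, let $\theta\uparrow\sigma-s$ in \eqref{eq:g2} and $\theta=\theta'\uparrow\sigma/2$ in \eqref{eq:g1}.
\end{proof}

\begin{lemma}\label{lem:X}
Let $\psi\in C_c^\infty(\RR^N)$ and $Xv=I_h(\psi v)$. Suppose that $v\in H^s$ coincides with an element of $U_h$ within distance $h$ of $\supp\psi$. Then $\|Xv\|_b\lesssim\|v\|_b$ for $b\in\{0,s\}$, and for these $b$ and all $\phi_h\in U_h$,
\[
|\cE(Xv,\phi_h)-\cE(v,X\phi_h)|\lesssim h\|v\|_s\|\phi_h\|_s+\|v\|_{2s-1-b}\|\phi_h\|_b .
\]
\end{lemma}

\begin{proof}
On an element $T$ that meets $\supp\psi$,
\[
\|\psi v-Xv\|_{L^2(T)}+h\|\nabla(\psi v-Xv)\|_{L^2(T)}\lesssim h^2\|v\|_{H^1(T)}\lesssim h^{1+b}\|v\|_{H^b(T)} .
\]
Summation and interpolation give $\|\psi v-Xv\|_b\lesssim h\|v\|_b$. The same bound holds for $\phi_h$. It remains to apply \eqref{eq:comm} to $\cE(\psi v,\phi_h)-\cE(v,\psi\phi_h)=\langle[A,\psi]v,\phi_h\rangle$.
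\end{proof}

The next two lemmas share a setting. Let $x\in\RR^N$, $h\le R\le1$ and $B=B_{8R}(x)$. Let $e\in H^s$, $e_h\in U_h$ and $0\le G_1,G_2,G_3\in L^2(\RR^N)$. Suppose that $\eta=e-e_h$ belongs to $H^1(B)$ and that
\begin{equation}\label{eq:L}
\begin{aligned}
&|\eta|+h|\nabla\eta|\le G_1\quad\text{in }B,\\
&|\cE(e,\phi_h)|\le\int\big(hG_2|\nabla\phi_h|+G_3|\phi_h|\big)\quad\text{for all }\phi_h\in U_h\text{ supported in }B.
\end{aligned}
\end{equation}
In these two lemmas all balls are centered at $x$ and all averages $M_d$ are evaluated at $x$. The constants do not depend on $x$ or on the radii. The first lemma is a variant of the local energy estimates in \cite{BLeN,FKM}.

\begin{lemma}\label{lem:en}
Assume \eqref{eq:L} and let $4h\le D\le R$. For every $\varphi\in H^s$ supported in $\overline B_{5D/2}$,
\[
|\cE(e,\varphi)|\lesssim D^{N/2}\Lambda\,|\varphi|_s,\qquad
\Lambda=D^{-s}M_De+h^{-s}M_DG_1+h^sM_DG_2+D^sM_DG_3 .
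\]
\end{lemma}

\begin{proof}
The statement is invariant under scaling, and the proof uses no property of $\Om$. We may therefore take $D=1$ and $h\le\frac14$. Choose $\psi\in C_c^\infty(B_4)$ equal to one on $B_3$ and $\tilde\psi\in C_c^\infty(B_6)$ equal to one on $B_5$. Let $\tilde e=\tilde\psi e_h$. An inverse estimate gives $\|\tilde e\|+h^s\|\tilde e\|_s\lesssim\Lambda$.

We have $e-\tilde e=(1-\tilde\psi)e+\tilde\psi\eta$, with $\|\tilde\psi\eta\|_s\lesssim h^{-s}M_1G_1$ and $\int|e(x+y)|(1+|y|)^{-N-2s}dy\lesssim M_1e$. Hence
\begin{equation}\label{eq:tail}
|\cE(e-\tilde e,\phi)|\lesssim\Lambda\|\phi\|_s\qquad\text{if }\supp\phi\subset B_{9/2}.
\end{equation}
Let $f_h=X\tilde e$, with $X$ as in Lemma~\ref{lem:X}. That lemma with $b=s$, \eqref{eq:tail}, \eqref{eq:L} and an inverse estimate yield
\[
|f_h|_s^2\le\cE(\tilde e,Xf_h)+C\Lambda\|f_h\|_s\le\cE(e,Xf_h)+C\Lambda\|f_h\|_s\lesssim\Lambda\|f_h\|_s .
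\]
By Poincar\'e's inequality, $\|f_h\|_s\lesssim\Lambda$. Finally, $\tilde e-f_h$ vanishes in $B_{11/4}$, so $|\cE(\tilde e-f_h,\varphi)|\lesssim\|\tilde e-f_h\|\|\varphi\|\lesssim\Lambda\|\varphi\|$. Adding the contributions of $e-\tilde e$, $\tilde e-f_h$ and $f_h$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:pt}
Assume \eqref{eq:L}, and suppose that either {\rm(i)} $B\subset\Om$ and $G_3=0$, or {\rm(ii)} $e=e_h$ and $G_1=G_2=0$. Then
\[
|e_h(x)|\lesssim h^{0-}\big(M_Re+F\big),\qquad F=\sup_{h\le d\le R}\big(M_dG_1+h^\sigma d^{\,t}M_dG_2+d^{2s}M_dG_3\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: harmonic replacement.} Let $4h\le D\le R$. Let $\psi\in C_c^\infty(B_{2D})$ be a rescaled fixed cutoff equal to one on $B_D$. Let $V_D$ be the space of functions in $H^s$ that vanish a.e.\ outside $\Om\cap B_{3D}$. Define $q,\phi\in V_D$ by
\[
\cE(q,v)=\cE(e,\psi v),\qquad\cE(\phi,v)=(q,v)\qquad\forall v\in V_D .
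\]
Poincar\'e's inequality gives $D^{-s}\|\phi\|+|\phi|_s\lesssim D^s\|q\|$, and the same bound holds for $\varphi=\psi\phi$. Put $f=\psi q+[A,\psi]\phi$. By \eqref{eq:comm} and scaling, $\|f\|\lesssim\|q\|$. We have $A\varphi=f$ in $\Om$, and in case (i) this holds in all of $\RR^N$. In case (i) we therefore get
\[
\|\varphi\|_a\lesssim D^{2s-a}\|q\|\qquad(0\le a\le2s).
\]
In case (ii) we use $\varphi=Sf$, $\|f\|_{H^{-s}(\Om)}\lesssim|\varphi|_s$ and Proposition~\ref{prop:known}(a) to get
\[
\|\varphi\|_{3s/2}\lesssim\|f\|^{1/2}\|f\|_{H^{-s}(\Om)}^{1/2}\lesssim D^{s/2}\|q\|.
\]
Now write
\[
\|q\|^2=\cE(e,\varphi)=\cE(e,\varphi-J_h\varphi)+\cE(e,J_h\varphi).
\]
We bound the first term by Lemma~\ref{lem:en} and the second by \eqref{eq:L}. By \eqref{eq:app} and an inverse estimate, the factors that occur satisfy
\begin{align*}
\text{(i)}\quad&|\varphi-J_h\varphi|_s\lesssim h^s\|q\|,&&h\|\nabla J_h\varphi\|\lesssim h^\sigma\|\varphi\|_\sigma\lesssim h^\sigma D^t\|q\|,\\
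\text{(ii)}\quad&|\varphi-J_h\varphi|_s\lesssim(hD)^{s/2}\|q\|,&&\|J_h\varphi\|\lesssim D^{2s}\|q\|.
\end{align*}
Since $h^{2s}\le h^\sigma D^t$, in both cases
\[
D^{-N/2}\|q\|\lesssim(h/D)^{s/2}M_De+F.
\]
Proposition~\ref{prop:known}(c) applies to $e-q$. Splitting the integral that defines $M_d$ at radius $D/2$, we obtain $M_d(e-q)\lesssim M_D(e-q)$ for $d\le D$. With \eqref{eq:M1} this gives
\begin{equation}\label{eq:step}
M_de\lesssim M_De+(D/d)^{N/2}\big((h/D)^{s/2}M_De+F\big).
\end{equation}

\emph{Step 2: iteration.} Fix $\eps\in(0,1)$. Put $L=h^{-\eps s/N}$ and $d_j=RL^{-j}$, and let $n\ge0$ be the first index with $d_n<h^{1-\eps}$. Then $d_n\ge h$ and $n\le1+N/(\eps s)$. For $j<n$ we have $d_j\ge4h$ and $L^{N/2}(h/d_j)^{s/2}\le1$. Hence \eqref{eq:step} gives $M_{d_{j+1}}e\le C(M_{d_j}e+L^{N/2}F)$. Since $n$ is bounded independently of $h$, an inverse estimate yields
\[
|e_h(x)|\lesssim(d_n/h)^{N/2}(M_{d_n}e+M_{d_n}G_1)\le C_\eps h^{-\eps(N+s)/2}(M_Re+F).\qedhere
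\]
\end{proof}

\begin{lemma}\label{lem:cons}
Let $2\le p\le\infty$ with $p>N/(2s)$, let $K\subset\Om$ be compact, and let $0<c\le1$.

{\rm(a)} $\|E_hg\|_{L^\infty(K)}\lesssim h^{\kappa_p-}\|g\|_{L^p}$.

{\rm(b)} $\|E_hg\|_{L^\infty(\Om)}\lesssim h^{\beta_0}\|g\|_{L^p}$ for some $\beta_0>0$.

{\rm(c)} $|S_hg(x)|\lesssim h^{0-}\big(\|g\|+\|g\|_{L^\infty(B_c(x))}\big)$ for all $x\in\Om$.

{\rm(d)} $\|v-R_hv\|\lesssim h^{b-}\|v\|_b$ if $s\le b\le2$ and $v\in H^b$ is supported in $K$.
\end{lemma}

\begin{proof}
Let $\|g\|_{L^p}\le1$ and $v=Sg$. Suppose first that $h^{s}\le R\le1$ and $\dist(x,\RR^N\setminus\Om)\ge9R$. Take
\[
e=S_h\Pi_hg-\rho_h*v,\qquad e_h=S_h\Pi_hg-I_h(\rho_h*v).
\]
By \eqref{eq:g3}, \eqref{eq:moll} and Proposition~\ref{prop:known}(a), $\|e\|\lesssim h^{\sigma-}$. For $\phi_h$ supported in $B$,
\[
\cE(e,\phi_h)=(g,\Pi_h\phi_h-\phi_h)+(g,\phi_h-\rho_h*\phi_h).
\]
So we may take $G_3=0$ and $G_2=|g|+\int_0^1\rho_{\lambda h}*|g|\,d\lambda$. By \eqref{eq:M1}, $h^\sigma d^{\,t}M_dG_2\lesssim h^\sigma d^{\,t-N/p}\le h^{\kappa_p}$ for $h\le d\le1$. If $v$ is bounded in $C^\kappa$ within distance $2h$ of $B$, we may take $G_1=Ch^\kappa\mathbf 1_B$. Lemma~\ref{lem:pt}(i) then gives
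\begin{equation}\label{eq:Ept}
|E_hg(x)|\lesssim h^{0-}\big(R^{-N/2}h^\sigma+h^\kappa+h^{\kappa_p}\big).
\end{equation}
With $R$ fixed and $\kappa\uparrow\kappa_p$, this proves (a).

For (b), take $\kappa=\beta$ and $R=h^{\beta/N}$. Then \eqref{eq:Ept} covers the points at distance at least $9R$ from $\partial\Om$. At the other points, $|v(x+y)|\lesssim(R+|y|)^\beta$. Since $\beta<s$, it follows that $|v(x)|+M_Rv(x)\lesssim R^\beta$. Lemma~\ref{lem:pt}(ii) with $e=S_h\Pi_hg$ and $G_3=|\Pi_hg|$ gives
\[
|E_hg(x)|\lesssim h^{0-}\big(R^\beta+R^{-N/2}h^\sigma+R^{2s-N/p}\big),
\]
which proves (b). Part (c) is Lemma~\ref{lem:pt}(ii) with $e=S_hg$, $R=c/8$ and $G_3=|g|\mathbf 1_B$.

For (d), let $\|g\|\le1$ and $e=S_hg-Sg$. Then $(v-R_hv,g)=-\cE(e,\varphi)$, where $\varphi=v-J_hv$ is supported near $K$ and $\|\varphi\|_s\lesssim h^{b-s}\|v\|_b$. It suffices to show that $|\cE(e,\varphi)|\lesssim h^{s-}\|\varphi\|_s$. For $s\le\frac12$ this follows from \eqref{eq:g1} with $\theta=0$ and $\theta'\uparrow s$. For $s>\frac12$ we use a partition of unity and Lemma~\ref{lem:en} on interior balls of fixed size, with $\eta=J_hSg-Sg$, $G_1=(|\eta|+h|\nabla\eta|)\mathbf 1_B$ and $G_2=G_3=0$. Here $\|G_1\|\lesssim h^{2s}$ by \eqref{eq:int} and \eqref{eq:app}, and $\|e\|\lesssim h^s$ by \eqref{eq:g3}. Thus $\Lambda\lesssim h^s$.
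\end{proof}

\subsection{$\ga$-independent rates with control constraints}
With Lemma~\ref{lem:cons} available, we can follow the argument used for $s=1$ in \cite{DH,Me,HH}.

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{as:gen} and \eqref{eq:inv} hold, let $0<\kappa<\min\{1,2s-N/p\}$, and fix $\hat\mu\in L^2(\Om)$. There are $C$ and $h_0>0$ such that, for all $h\le h_0$ and $\ga\ge1$,
\[
\|\bar z^\ga-\bar z_h^\ga\|+\|\bar u^\ga-\bar u_h^\ga\|\le Ch^{\kappa/2},\qquad
\|\bar z-\bar z_h^{\ga,\hat\mu}\|\le C\big(h^{\kappa/2}+\ga^{-\kappa/(2N+2\kappa)}\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cons}(b), $S_h\Pi_h\hat z\le u_b-\tau$ for small $h$. As in Lemma~\ref{lem:bdd}, it follows that $\|z_h\|_{L^p}+\|u_h\|+\|\mu_h\|_{L^1}\lesssim1$. Since $u_h=Sz_h+E_hz_h$, Proposition~\ref{prop:known}(b) and Lemma~\ref{lem:cons}(b) show that $\mu_h$, like $\mu$, is supported in a fixed compact subset of $\Om$. Add \eqref{eq:VI} with $y=z_h$ and \eqref{eq:VIh} with $y_h=\Pi_hz$. Using $(z_h,\Pi_hz)=(z_h,z)$, we get
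\[
\alpha\|z-z_h\|^2+\|u-u_h\|^2+(\mu-\mu_h,u-u_h)\le(u_h-u_d+\mu_h,E_hz)-(u-u_d+\mu,E_hz_h).
\]
The third term on the left is nonnegative. The right side is $O(h^\kappa)$ by \eqref{eq:g3} and Lemma~\ref{lem:cons}(a). This proves the first bound. The second follows from Theorem~\ref{thm:ga1} and Lemma~\ref{lem:shift}.
\end{proof}

\subsection{The optimal $\ga$-independent order without control constraints}
In this subsection Assumption~\ref{as:pure} holds. Fix $0<\eps<1/(2N+2)$ and put
\[
\ell=h^{1-\eps},\qquad\lambda=h^{-(N+1)\eps}.
\]
The small exponent hidden in the notation $h^{a-}$ can be chosen independently of $\eps$. We first dominate discretization errors by functions that are smooth on the scale $\ell$.

\begin{lemma}\label{lem:maj}
Let $K,K'\subset\Om$ be compact. In each of the following cases there is $m'\ge0$, supported in a compact subset of $\Om$ that depends only on $K'$, such that $|e|\le\rho_\ell*m'$ on $K'$ and the stated bound holds.

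{\rm(a)} If $a\in\{t,1+2s\}$, $m\in H^a$ is supported in $K$, and $e=E_hA(\rho_\ell*m)$, then
\[
\|m'\|_t\lesssim h^{2r-}\,\ell^{\,a-1-2s}\|m\|_a .
\]

{\rm(b)} If $y\in L^2(\Om)$ and $e=S_h(\Pi_hy-y)$, then $\|m'\|_t\lesssim\lambda h^\sigma\|y\|$.

\noindent The function $m'$ may depend on the small exponent hidden in $h^{2r-}$.
\end{lemma}

\begin{proof}
Fix $0<R\le1$ with $9R\le\dist(K',\partial\Om)$, and fix $0\le\psi\in C_c^\infty(\Om)$ equal to one near $K'$. Sums over $d$ run over the $O(|\log h|)$ numbers $d=2^{-j}R\ge h$, $j\ge0$. By \eqref{eq:M1}, such a sum controls the supremum in Lemma~\ref{lem:pt}.

(a) Let $v=\rho_\ell*m\in C_c^\infty(\Om)$, so that $e=S_h\Pi_hAv-v$. Take $e_h=S_h\Pi_hAv-I_hv$. Since $\cE(e,\phi_h)=(\Pi_hAv-Av,\phi_h-\Pi_h\phi_h)$, condition \eqref{eq:L} holds at every $x\in K'$ with
\[
G_1(y)=Ch^2\sup_{B_\ell(y)}|\nabla^2v|,\qquad G_2(y)=h\sup_{B_\ell(y)}|\nabla Av|,\qquad G_3=0.
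\]
By Sobolev's inequality on balls of radius $2\ell$, we have $G_i(y)\lesssim\widetilde G_i(y')$ for $|y-y'|\le\ell$, where
\[
\widetilde G_1=h^2\sum_{k=0}^N\ell^kM_\ell(\nabla^{k+2}v),\qquad
\widetilde G_2=h\sum_{k=0}^N\ell^kM_\ell(\nabla^{k+1}Av).
\]
Consequently $M_dG_i(x)\lesssim M_d\widetilde G_i(x')$ for $|x-x'|\le\ell$. Given $\eps'>0$, define
\[
m'=Ch^{-\eps'}\psi\Big(\|e\|+\widetilde G_1+\sum_d\big(M_d\widetilde G_1+h^\sigma d^{\,t}M_d\widetilde G_2\big)\Big).
\]
If $C$ is large, Lemma~\ref{lem:pt}(i) gives $|e(x)|\le m'(x')$ for $x\in K'$ and $|x-x'|\le\ell$. Hence $|e|\le\rho_\ell*m'$ on $K'$.

Let $\Theta=h^{2r}\ell^{\,a-1-2s}\|m\|_a$. Recall that $2r=1+\sigma=1+2s-t\le2$. By \eqref{eq:moll} and \eqref{eq:M2},
\[
\|\widetilde G_1\|_t+h^2\|v\|_2\lesssim h^2\ell^{\,a-2-t}\|m\|_a\le\Theta,\qquad
h^\sigma\|\widetilde G_2\|+h^{2r}\|v\|_{1+2s}\lesssim\Theta .
\]
Since $e=(R_hv-v)+S_h(\Pi_hAv-Av)$, Lemma~\ref{lem:cons}(d), \eqref{eq:g3} and \eqref{eq:app} give $\|e\|\lesssim h^{0-}\Theta$. Using \eqref{eq:M2} again, we conclude that $\|m'\|_t\lesssim h^{-2\eps'}\Theta$.

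(b) Here \eqref{eq:L} holds with $e_h=e$, $G_1=G_3=0$ and $G_2=|y-\Pi_hy|$. For $d\ge h$ and $|x-x'|\le\ell$, a comparison of the weights shows that $M_dG_2(x)\le(2\ell/h)^{N/2+s}M_dG_2(x')$. Since $N/2+s<N+1$, Lemma~\ref{lem:pt}(i) allows us to take
\[
m'=C\lambda h^{\eps'}\psi\Big(\|e\|+\sum_dh^\sigma d^{\,t}M_dG_2\Big)
\]
for a small $\eps'>0$. The bound follows from \eqref{eq:g3} and \eqref{eq:M2}.
\end{proof}

Next we treat the error that comes from the boundary. Put
\[
u_1=\chi u,\qquad u_2=u-u_1,\qquad z_2=(z-Au_1)|_\Om,
\]
so that $u_2=Sz_2$. Both $Au_1$ and $z_2$ are bounded in $L^\infty$, by Lemma~\ref{lem:bdd} and \eqref{eq:reg1}.

\begin{lemma}\label{lem:poll}
There is $y\in L^2(\Om)$ such that $S_hy=E_hz_2$ in $\omega$ and
\[
\|y\|+\|y\|_{L^\infty(\Om\setminus\omega')}\lesssim h^{1-},\qquad\|E_hz_2-S_hy\|_{L^\infty}\lesssim h^{\beta_0}.
\]
\end{lemma}

\begin{proof}
Let $e=E_hz_2=(R_hu_2-u_2)+S_h(\Pi_hz_2-z_2)$. By Proposition~\ref{prop:reg}, $u_2$ is bounded in $\tH^b$ for $b<s+\frac12$, and $\|z_2-\Pi_hz_2\|_{L^2(\Om_h)}\lesssim h^{r-}$. Let $\theta,\theta'\uparrow\frac12$ in \eqref{eq:g1} and $s+\theta\uparrow r$ in \eqref{eq:g2}. Since $2r>1$, we get
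\[
\|e\|_{s-1}\lesssim h^{1-}.
\]
Also $\|e\|_s\lesssim1$, by stability. In $\omega'$ the function $e$ coincides with $S_h\Pi_hz_2\in U_h$, and $z_2=\chi z-Au_1$ is bounded in $H^1$. Therefore
\begin{equation}\label{eq:res}
|\cE(e,\phi_h)|=|(\Pi_hz_2-z_2,\phi_h)|\lesssim h\|\phi_h\|\qquad\text{for }\phi_h\in U_h\text{ supported in }\omega'.
\end{equation}

Choose $\psi_1,\psi_2\in C_c^\infty(\omega')$ with $\psi_1=1$ near $\overline\omega$ and $\psi_2=1$ near $\supp\psi_1$. Put $X_iv=I_h(\psi_iv)$, $g_h=X_2e$ and $f_h=X_1e=X_1g_h$. Lemma~\ref{lem:X} with $b=s$ and \eqref{eq:res} give
\[
|g_h|_s^2\le\cE(e,X_2g_h)+C\big(h\|e\|_s+\|e\|_{s-1}\big)\|g_h\|_s\lesssim h^{1-}\|g_h\|_s .
\]
Thus $\|f_h\|+\|g_h\|_s\lesssim h^{1-}$. Now apply Lemma~\ref{lem:X} to $g_h$ with $b=0$, and use $h\|\phi_h\|_s\lesssim\|\phi_h\|$. For all $\phi_h\in U_h$ we obtain
\begin{equation}\label{eq:fh}
|\cE(f_h,\phi_h)|\lesssim|\cE(e,X_1\phi_h)|+|\cE(e-g_h,X_1\phi_h)|+\|g_h\|_s\|\phi_h\|\lesssim h^{1-}\|\phi_h\|.
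\end{equation}
For the middle term we used \eqref{eq:far}: the function $e-g_h$ vanishes in a fixed neighborhood of $\supp\psi_1$, and $\|e-g_h\|_{s-1}\lesssim h^{1-}$.

Let $\phi_i$ be the nodal basis of $U_h$. For each $i$ choose an element containing $x_i$. Let $\phi_i^*$ be the function that is affine on this element, zero elsewhere, and dual to its barycentric coordinates at $x_i$. Then $(\phi_i^*,\phi_j)=\delta_{ij}$ and $|\phi_i^*|\lesssim h^{-N}$. Set $y=\sum_i\cE(f_h,\phi_i)\phi_i^*$. Then $S_hy=f_h$, which equals $e$ in $\omega$. Testing \eqref{eq:fh} with $\sum_i\cE(f_h,\phi_i)\phi_i$ gives
\[
\|y\|^2\lesssim h^{-N}\sum_i\cE(f_h,\phi_i)^2\lesssim h^{2-}.
\]
If $\supp\phi_i\not\subset\omega'$, then the supports of $\phi_i$ and $f_h$ are a fixed distance apart, so $|\cE(f_h,\phi_i)|\lesssim h^N\|f_h\|$. This bounds $y$ outside $\omega'$. Finally, $\|e-f_h\|_{L^\infty}\lesssim\|e\|_{L^\infty}\lesssim h^{\beta_0}$ by Lemma~\ref{lem:cons}(b).
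\end{proof}

We can now construct the comparison control.

\begin{proposition}\label{prop:rec}
There is $y_h\in Z_h$ such that
\[
\|z-y_h\|\lesssim\lambda h^r,\qquad P(S_hy_h)\le P(u),\qquad(\mu,u-S_hy_h)\le C\lambda h^{2r}.
\]
\end{proposition}

\begin{proof}
Call a function $b\ge0$ \emph{negligible} if it vanishes in $\omega$ and $\|b\|_{L^\infty(\Om)}\to0$ as $h\to0$, uniformly in $\ga$.

\emph{Step 1: a first approximation.} With $y$ from Lemma~\ref{lem:poll}, put
\[
\tilde u=\rho_\ell*u_1+u_2,\qquad y^0=\Pi_h\big(A(\rho_\ell*u_1)+z_2-y\big).
\]
By Proposition~\ref{prop:reg}, \eqref{eq:app} and \eqref{eq:moll},
\[
\|z-y^0\|\le\|z-\Pi_hz\|+\|A(u_1-\rho_\ell*u_1)\|+\|y\|\lesssim h^{r-}+\ell\lesssim\lambda h^r .
\]
The error in the state is
\[
e_0:=S_hy^0-\tilde u=E_hA(\rho_\ell*u_1)+(E_hz_2-S_hy)-S_h(\Pi_hy-y).
\]
The modulus of the second term is negligible by Lemma~\ref{lem:poll}. Let $K'\subset\Om$ be a compact neighborhood of $\supp\chi$. On $K'$ we apply Lemma~\ref{lem:maj}(a) with $a=1+2s$ to the first term, and Lemma~\ref{lem:maj}(b) to the third. Outside $K'$ these two terms tend to zero uniformly, by Lemma~\ref{lem:cons}(b) and (c) respectively. Hence
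\[
|e_0|\le\rho_\ell*m_1+b_1\ \text{ in }\Om,\qquad\|m_1\|_t\lesssim\lambda h^{2r-},
\]
where $b_1$ is negligible and $m_1\ge0$ is supported in a fixed compact subset of $\Om$. The majorant in the proof of Lemma~\ref{lem:maj}(b) carries a spare factor $h^{\eps'}$, which absorbs the arbitrarily small loss in $\|y\|\lesssim h^{1-}$. We thus have $\|m_1\|_t\lesssim\lambda h^{2r}$.

\emph{Step 2: iteration.} Suppose that $m_k\ge0$ is supported in a fixed compact subset of $\Om$ and that $\|m_k\|_t\lesssim\lambda h^{2r}$. Put $v_k=\rho_\ell*m_k$ and $e_k=E_hAv_k$. Then
\begin{equation}\label{eq:vk}
\|v_k\|_{2s}\lesssim\ell^{-\sigma}\|m_k\|_t\lesssim\lambda h .
\end{equation}
Apply Lemma~\ref{lem:maj}(a) with $a=t$, taking for $K'$ a compact neighborhood in $\Om$ of that compact set and of $\overline\omega$. We get $|e_k|\le\rho_\ell*m_{k+1}$ on $K'$. Since $2r>1$,
\[
\|m_{k+1}\|_t\lesssim h^{0-}(h/\ell)^{2r}\|m_k\|_t\lesssim h^\eps\|m_k\|_t .
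\]
In a fixed neighborhood of $\Om\setminus K'$ we have $v_k=0$ and $|Av_k|\lesssim\|v_k\|$. Lemma~\ref{lem:cons}(c) and \eqref{eq:vk} therefore give $|e_k|=|S_h\Pi_hAv_k|\lesssim\lambda h^{1-}\to0$ in $\Om\setminus K'$. Thus
\begin{equation}\label{eq:ek}
|e_k|\le v_{k+1}+b_{k+1}\ \text{ in }\Om\qquad(k=0,1,\dots),
\end{equation}
with negligible $b_{k+1}$. We stop at an index $n$ with $(n-1)\eps\ge2+N/2$. It does not depend on $h$ or $\ga$, and
\[
\|v_n\|_{L^\infty}\lesssim\ell^{-N/2}\|m_n\|\lesssim\ell^2 .
\]

\emph{Step 3: the control.} Let $\chi_h=S_h\Pi_hA\chi$. By Lemma~\ref{lem:cons}(b), for small $h$ we have $|\chi_h|\le2$ in $\Om$ and $\chi_h\ge\frac12$ in $\omega$. For a constant $C_1$ to be chosen, define
\[
y_h=y^0-\Pi_hA\big(v_1+\dots+v_{n-1}+C_1\ell^2\chi\big).
\]
The bound on $\|z-y_h\|$ follows from Step 1 and \eqref{eq:vk}. We have
\[
S_hy_h-\tilde u=e_0-\sum_{k=1}^{n-1}(v_k+e_k)-C_1\ell^2\chi_h .
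\]
By \eqref{eq:ek}, the upper bound for this expression telescopes. We obtain
\begin{align}
S_hy_h-\tilde u&\le v_n+b_1+\dots+b_n-C_1\ell^2\chi_h&&\text{in }\Om,\label{eq:up}\\
\tilde u-S_hy_h&\le2(v_1+\dots+v_n)+2C_1\ell^2&&\text{in }\omega.\label{eq:low}
\end{align}
In $\omega$ we have $\tilde u-u_b=\rho_\ell*w+(\rho_\ell*u_b-u_b)\le\rho_\ell*w+C\ell^2$. For a large fixed $C_1$, \eqref{eq:up} therefore gives $S_hy_h-u_b\le\rho_\ell*w$ in $\omega$. In $\Om\setminus\omega$ we have $w\le-\tau$ and $|\tilde u-u|\lesssim\ell^\beta$, so \eqref{eq:up} gives $S_hy_h\le u_b$ there for small $h$. Altogether,
\[
(S_hy_h-u_b)_+\le\rho_\ell*w_+\quad\text{in }\Om .
\]
Since $w_+=0$ outside $\Om$, Young's convolution inequality yields $P(S_hy_h)\le P(u)$.

Finally, $\mu\ge0$ vanishes outside $\omega$, and $-t\le1-2s$. By \eqref{eq:low}, \eqref{eq:reg1} and \eqref{eq:moll},
\begin{align*}
(\mu,u-S_hy_h)&\le\|\mu\|_{1-2s}\|u_1-\rho_\ell*u_1\|_{2s-1}+2\|\mu\|_{-t}\sum_{k=1}^n\|m_k\|_t+2C_1\ell^2\|\mu\|_{L^1}\\
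&\lesssim\ell^2+\lambda h^{2r}\lesssim\lambda h^{2r}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Om\subset\RR^N$, $N\ge1$, be a bounded Lipschitz domain with meshes as above. Let $0<s<1$, and let Assumption~\ref{as:pure} hold. For every $\eps>0$ there are $C$ and $h_0>0$ such that, for all $h\le h_0$, $\ga\ge1$ and $\hat\mu\in L^2(\Om)$,
\begin{gather}
\|\bar z^\ga-\bar z_h^\ga\|+\|\bar u^\ga-\bar u_h^\ga\|\le Ch^{\min\{1,s+\frac12\}-\eps},\label{eq:main1}\\
\|\bar z-\bar z_h^{\ga,\hat\mu}\|\le C\Big(h^{\min\{1,s+\frac12\}-\eps}+\ga^{-\min\{1,\frac1{4s}\}}\Big)+\frac{\|\hat\mu\|}{2\sqrt{\alpha\ga}}.\label{eq:main2}
\end{gather}
\end{theorem}

\begin{proof}
Let $y_h$ be given by Proposition~\ref{prop:rec}, and put $v_h=S_hy_h$. By \eqref{eq:adj},
\[
(u-u_d+\mu,v_h-u_h)=-\alpha\cE(z,v_h-u_h)=-\alpha(R_hz,y_h-z_h).
\]
We subtract \eqref{eq:VIh}, which is now an equality, and obtain
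\begin{equation}\label{eq:falk}
\alpha(z-z_h,y_h-z_h)+(u-u_h,v_h-u_h)=\alpha(z-R_hz,y_h-z_h)+(\mu_h-\mu,v_h-u_h).
\end{equation}
The convexity of $P$ and Proposition~\ref{prop:rec} give
\[
(\mu_h,v_h-u_h)\le P(v_h)-P(u_h)\le P(u)-P(u_h)\le(\mu,u-u_h).
\]
The last term of \eqref{eq:falk} is therefore at most $(\mu,u-v_h)\le C\lambda h^{2r}$. By Young's inequality,
\[
\|z-z_h\|^2+\|u-u_h\|^2\lesssim\|z-y_h\|^2+\|u-v_h\|^2+\|z-R_hz\|^2+\lambda h^{2r}.
\]
Here $\|u-v_h\|\lesssim\|u-R_hu\|+\|z-y_h\|$. The Ritz errors of $u$ and of $(1-\chi)z$ are $O(h^{r-})$ in $L^2$, by \eqref{eq:reg2} and by \eqref{eq:g1} with $\theta\uparrow\sigma/2$ and $\theta'\uparrow\frac12$. The Ritz error of $\chi z$ is $O(h^{1-})$, by \eqref{eq:reg1} and Lemma~\ref{lem:cons}(d). Thus the right side is $O(\lambda^2h^{2r})$. Since the exponent in $\lambda=h^{-(N+1)\eps}$ is arbitrarily small, \eqref{eq:main1} follows. Theorem~\ref{thm:ga2} and Lemma~\ref{lem:shift} then give \eqref{eq:main2}.
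\end{proof}

\section{An Example with Matching Lower Bounds}\label{s:ex}

Let $\Om$ be the unit ball and let $\bar z=S1=c(1-|x|^2)_+^s$; see \cite[(1.3)]{BN}. The function $\bar u=S\bar z$ is bounded, smooth in $\Om$, and belongs to $H^b$ for $b<s+\frac12$. Choose a nonzero $0\le\bar\mu\in C_c^\infty(\Om)$, and $\psi\in C_c^\infty(\Om)$ with $0\le\psi\le1$ and $\psi=1$ on $\supp\bar\mu$. Define
\[
u_d=\bar u+\bar\mu+\alpha,\qquad u_b=\psi\bar u+(1-\psi)(1+\|\bar u\|_{L^\infty}).
\]
These data satisfy Assumption~\ref{as:pure}, and $\bar u\le u_b$. For every feasible control $y$,
\[
\cJ'(\bar z)(y-\bar z)=-(\bar\mu,Sy-u_b)\ge0.
\]
Thus $\bar z$ is optimal, and the state constraint has the nonzero multiplier $\bar\mu$.

\begin{proposition}
In this example there is $c>0$ such that, for small $h$ and large $\ga$,
\[
\sup_{\ga'\ge1}\|\bar z^{\ga'}-\bar z_h^{\ga'}\|\ge\inf_{y_h\in Z_h}\|\bar z-y_h\|\ge c\,h^{\min\{1,s+\frac12\}},\qquad\|\bar z-\bar z^\ga\|\ge c\,\ga^{-1}.
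\]
\end{proposition}

\begin{proof}
The first inequality holds because $\bar z^{\ga'}\to\bar z$ as $\ga'\to\infty$. Let $T$ be an element at distance $\delta\in[Lh,\frac12]$ from $\partial\Om$. On $T$ we have $|\nabla\bar z|\gtrsim\delta^{s-1}$ and $|\nabla^2\bar z|\lesssim\delta^{s-2}$. For a large fixed $L\ge C_0$, Taylor's formula and shape regularity give $\|\bar z-\Pi_h\bar z\|_{L^2(T)}^2\gtrsim h^2\delta^{2s-2}|T|$. Summing over these elements, we find
\[
\|\bar z-\Pi_h\bar z\|^2\gtrsim h^2\int_{2Lh}^{1/4}\delta^{2s-2}\,d\delta\gtrsim\max\{h^2,h^{1+2s}\}.
\]
Next, \eqref{eq:adj} shows that $\ga(\bar u^\ga-u_b)_+=u_d-\bar u^\ga-\alpha A\bar z^\ga$ converges to $\bar\mu\ne0$ in $\mathcal D'(\Om)$. For large $\ga$ it follows that
\[
\ga^{-1}\lesssim\|(\bar u^\ga-u_b)_+\|\le\|\bar u^\ga-\bar u\|\lesssim\|\bar z^\ga-\bar z\|.\qedhere
\]
\end{proof}

\section{Conclusions}

Under our assumptions, the error of the scheme of \cite{ABV} is bounded by a power of $h$ plus a power of $\ga^{-1}$. Under Assumption~\ref{as:pure} and with $\hat\mu=0$, every choice $\ga\ge h^{-r\max\{1,4s\}}$ gives the control error $O(h^{r-\eps})$, where $r=\min\{1,s+\frac12\}$. Piecewise constant controls on quasi-uniform meshes cannot exceed the order $r$ in general. The exponent of $\ga$ in Theorem~\ref{thm:ga2} is optimal for $s\le\frac14$. We have not shown that it is optimal for $s>\frac14$, nor that the lower rates of Theorem~\ref{thm:gen}, which allows control constraints, are sharp.

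\end{document}
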